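# Inertial projection and Frank–Wolfe algorithms for variational inequality problems that are monotone up to unknown blockwise multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities on a bounded product of convex sets in a real Hilbert space. Each block of a monotone Lipschitz operator is observed only after multiplication by its own unknown, positive, state-dependent factor. The observed operator need not be Lipschitz or pseudo-monotone and may have no Minty solution, and projection and contraction methods with small steps can fail on it. We give an inertial method that uses one evaluation and one projection per iteration. If the multipliers are bounded above and away from zero, share a modulus of continuity $\omega$, and one step parameter is large enough, then the gap of the last iterate is $O(1/n+\omega(1/n))$. For Lipschitz multipliers this is the order $1/n$ that is optimal already for monotone problems. For arbitrary positive multipliers, we prove that the Frank–Wolfe iteration with steps $2/(n+2)$ has gap $O(1/\log n)$, and that this is its exact worst-case order. None of the upper bounds depends on the dimension or on the number of blocks.

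**Keywords** Variational inequality · Product set · Inertial method · Frank–Wolfe method · Non-Lipschitz operator · Monotone game

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C33 · 91A10

## 1 Introduction

The purpose of this paper is to solve, at dimension-free rates, a class of variational inequalities that the usual generalizations of monotonicity do not reach. Given a closed convex subset $C$ of a real Hilbert space $\mathcal H$ and an operator $A:C\to\mathcal H$, the problem is to

$$\text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge 0\quad\text{for all } x\in C. \tag{VIP}$$

Its solution set is written $\mathrm{VI}(C,A)$.

We begin with the methods that led to our question. Building on the extragradient method [2], the projection and contraction method [3] and their combination [4], Tan and Qin [1] proposed four inertial algorithms. In our notation they read

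$$\begin{cases}
q_n=x_n+\delta_n(x_n-x_{n-1}),\qquad s_n=P_C(q_n-\beta\lambda_nAq_n),\\
y_n=P_{H_n}(q_n-\tau\lambda_n\chi_nAs_n)\quad\text{or}\quad y_n=q_n-\tau\chi_nd_n,\\
x_{n+1}=(1-\alpha_n-\rho_n)q_n+\rho_ny_n\quad\text{or}\quad x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)y_n,
\end{cases}\tag{TQ}$$

where

$$d_n=q_n-s_n-\beta\lambda_n(Aq_n-As_n),\qquad \chi_n=(1-\beta\phi)\frac{\|q_n-s_n\|^2}{\|d_n\|^2},$$

and $H_n=\{x:\langle q_n-\beta\lambda_nAq_n-s_n,x-s_n\rangle\le0\}$. Here $f$ is a contraction, $\beta\phi<1$, and $\|q_n-x_n\|\le\epsilon_n$. The step $\lambda_n$ is found by backtracking from $\gamma$ until $\lambda_n\|Aq_n-As_n\|\le\phi\|q_n-s_n\|$. These algorithms converge strongly when $A$ is pseudo-monotone, uniformly continuous and sequentially weakly continuous. The analysis, like the complexity theory in [5], rests on the Minty inequality $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$.

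The non-monotone test problem in [1, Example 4.3] is

$$Ax=\Big(\|x\|+\frac1{\|x\|+\varphi}\Big)x\quad\text{on the box } \{x\in\ell_2:|x^i|\le 1/i\}.$$

This operator is a positive multiple of a monotone one, so it is pseudo-monotone and has the same solutions. On a box, however, the solutions survive a much larger family of changes: every coordinate may receive its own factor. More generally, if $C=\prod_iC^i$ and

$$A^ix=\mu^i(x)\,M^ix,\qquad \mu^i(x)>0,\qquad M \text{ monotone}, \tag{1.1}$$

then $\mathrm{VI}(C,A)=\mathrm{VI}(C,M)$. In a game, (1.1) arises whenever the players measure their costs on private nonlinear scales. The Minty inequality is now lost, and (TQ) can circle the solution forever (Proposition 4.1). We ask whether (VIP) can still be solved efficiently from values of $A$ when $M$ and the $\mu^i$ are unknown.

Constant multipliers go back to Rosen [6]; see also Konnov [7]. They can be absorbed into a weighted norm that leaves $P_C$ unchanged. This device is not available for multipliers that depend on $x$. The hidden monotone games of [8] concern a different transformation, namely a change of the players' variables.

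Our starting point is the continuous-time best response dynamics. It does not see the multipliers, and the gap is a Lyapunov function for it [9,10]. The difficulty lies in discretization. The explicit version is the Frank–Wolfe method, or generalized fictitious play [11]. For monotone problems, its asymptotic convergence in finite dimensions is studied in [12], and rates on polytopes with instance-dependent constants are given in [13]. Fictitious play can be very slow in large games [14]. A regularized version has rate $O(n^{-1/2})$ [15], and anchoring gives the order $1/n$ [16–18], but these results use the values of the monotone operator itself.

For bounded $C$ and Lipschitz $M$ we prove the following.

1. An inertial projection method has gap $O(1/n+\omega(1/n))$ when the multipliers are bounded above and below, have modulus of continuity $\omega$, and its step parameter is large enough (Theorem 3.1). Thus Lipschitz multipliers cost nothing in the order of convergence.
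2. With no assumption on the multipliers except positivity, the Frank–Wolfe method has gap $O(1/\log n)$ (Theorem 3.2).
3. The order $1/\log n$ is exact for that method (Theorem 3.3).

To our knowledge, these are the first dimension-free rates for the class (1.1). We also know of no earlier dimension-free rate for the unregularized Frank–Wolfe method on general bounded convex sets, even for $A=M$.

Section 2 collects notation and two lemmas. Section 3 contains the algorithms and the theorems. Section 4 gives an example and applications, and Section 5 states what remains open.

## 2 Preliminaries

Let $\mathcal H$ be the orthogonal sum of finitely or countably many real Hilbert spaces $\mathcal H^i$. Superscripts denote blocks and subscripts denote iterations. An operator $M:C\to\mathcal H$ is *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y\in C$. A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. For such a function, $\omega(t)/t$ is nonincreasing.

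If $s=P_C(x-a)$, then the variational characterization of the projection gives

$$2\langle a,s-y\rangle\le\|y-x\|^2-\|s-x\|^2-\|y-s\|^2,\qquad \forall y\in C. \tag{2.1}$$

On a product set the projection acts block by block, so (2.1) holds in each block separately.

**Lemma 2.1** ([19, Chapter III]) *Let $C$ be nonempty, bounded, closed and convex, and let $M:C\to\mathcal H$ be monotone and continuous. Then $\mathrm{VI}(C,M)\neq\emptyset$. A point $z\in C$ belongs to this set if and only if $\langle My,y-z\rangle\ge0$ for all $y\in C$.*

The next lemma is a standard type of Fourier estimate. We shall use it to select one good time scale among many, as is done in quantitative differentiation [20].

**Lemma 2.2** *Let $u,v:\mathbb R\to\mathcal H$ be $2$-periodic. Suppose that $u$ is $\ell$-Lipschitz, and that $v$ is piecewise continuous with range of diameter at most $D$. Put*

$$p(r)=\int_{-1}^1\langle u(t)-u(t-r),\,v(t)-v(t-r)\rangle\,dt .$$

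*Then $\int_0^\infty|p(r)|\,r^{-2}\,dr\le2\pi\ell D$.*

*Proof* Let $\hat u_k=\frac12\int_{-1}^1u(t)\mathrm e^{-\mathrm i\pi kt}dt$ in the complexification of $\mathcal H$, and define $\hat v_k$ likewise. Parseval's identity gives

$$|p(r)|\le2\sum_{k\ne0}|1-\mathrm e^{-\mathrm i\pi kr}|^2\,\|\hat u_k\|\|\hat v_k\|,\qquad \sum_k\pi^2k^2\|\hat u_k\|^2\le\ell^2,\qquad\sum_{k\neq0}\|\hat v_k\|^2\le D^2.$$

Since $\int_0^\infty|1-\mathrm e^{\mathrm i\xi r}|^2r^{-2}dr=\pi|\xi|$, the claim follows from the Cauchy–Schwarz inequality. □

## 3 Main results

We use the following conditions.

**(C1)** Each $C^i\subset\mathcal H^i$ is closed and convex, the set $C=\{x\in\mathcal H:x^i\in C^i\ \forall i\}$ is nonempty, and $0<D^2:=\sum_i(\operatorname{diam}C^i)^2<\infty$.

**(C2)** $M:C\to\mathcal H$ is monotone and $L$-Lipschitz with $L>0$, and $A^ix=\mu^i(x)M^ix$ for some functions $\mu^i:C\to(0,\infty)$.

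**(C3)** $1\le\mu^i(x)\le\kappa$ for all $i$ and $x$.

**(C4)** $|\mu^i(x)-\mu^i(y)|\le\omega(\|x-y\|)$ for all $i,x,y$, where $\omega$ is a modulus.

Multipliers that are uniformly bounded above and away from zero satisfy (C3) after $M$ is multiplied by a constant. Without (C3), the family $(A^ix)_i$ need not belong to $\mathcal H$, and (VIP) is understood block by block.

We measure accuracy by the gap

$$G(x)=\max_{y\in C}\langle Mx,x-y\rangle=\sum_i\max_{y^i\in C^i}\langle M^ix,x^i-y^i\rangle .$$

Every summand is nonnegative. Hence $G$ vanishes exactly on $\mathrm{VI}(C,M)=\mathrm{VI}(C,A)$. Under (C3), it also controls the gap of the observed operator:

$$\max_{y\in C}\langle Ax,x-y\rangle\le\kappa\,G(x).$$

Throughout, we put

$$\zeta_n=\frac2{n+2},\qquad a_n=\frac{n(n+1)}2,\qquad\text{so that}\qquad a_{n+1}(1-\zeta_n)=a_n,\quad a_{n+1}\zeta_n=n+1 .$$

### 3.1 The inertial projection algorithm

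Our first scheme consists, like (TQ), of an inertial step, a projection and an averaging step.

---

**Algorithm 3.1**

**Initialization:** Choose $x_0\in C$ and a positive nondecreasing sequence $\{\sigma_n\}$. Put $x_{-1}=x_0$.

**Iterative Steps:** For $n\ge0$, compute

$$\begin{cases}
q_n=x_n+\dfrac{n-1}{n+2}\,(x_n-x_{n-1}),\\[2mm]
s_n=P_C(x_0-\lambda_nAq_n),\qquad\lambda_n=\dfrac{n+2}{2\sigma_n},\\[2mm]
x_{n+1}=(1-\zeta_n)x_n+\zeta_ns_n .
\end{cases}$$

---

**Remark 3.1** The inertial coefficient is Nesterov's [21]. Without constraints, the scheme becomes an anchored reflected gradient method, close to those in [18,22]. What matters here is the order of the operations: we first project a long step from $x_0$, and then average. Thus $x_{n+1}$ lies in the contracted set $(1-\zeta_n)x_n+\zeta_nC$, as in the contracting-point methods of convex optimization [23]. As a result, the multipliers enter the analysis only as weights on a regularization term of size $O(1/n)$.

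Put $s_{-1}=x_0$. For $n\ge1$ we have $s_{n-1}-x_n=\frac{n-1}2(x_n-x_{n-1})$. Therefore, for all $n\ge0$,

$$q_n=(1-\zeta_n)x_n+\zeta_ns_{n-1}\in C,\qquad x_{n+1}-q_n=\zeta_n(s_n-s_{n-1}). \tag{3.1}$$

In particular, $A$ is evaluated only at feasible points. Define

$$b_n=\frac{a_{n+1}}{\lambda_n}=(n+1)\sigma_n,\qquad\Phi_n(y)=\frac12\sum_i\frac{\|y^i-x_0^i\|^2}{\mu^i(q_n)} .$$

Under (C3), we have $0\le\Phi_n\le D^2/2$ on $C$.

**Lemma 3.1** *Let (C1)–(C3) hold. For every $n\ge0$ and $y\in C$, Algorithm 3.1 satisfies*

$$a_{n+1}\langle Mq_n,s_n-y\rangle\le b_n\Big[\Phi_n(y)-\Phi_n(s_n)-\frac{\|y-s_n\|^2}{2\kappa}\Big]. \tag{3.2}$$

*Moreover, for every $N\ge1$,*

$$a_N\langle Mx_N,x_N-y\rangle\le\sum_{n=0}^{N-1}a_{n+1}\langle Mx_{n+1},z_n-z_{n+1}\rangle, \tag{3.3}$$

*where $z_n=s_n$ for $n<N$ and $z_N=y$.*

*Proof* Apply (2.1) in block $i$ with $x=x_0^i$ and $a=\lambda_nA^iq_n$. Divide by $2\mu^i(q_n)$ and sum over $i$. Since $1/\mu^i\ge1/\kappa$, multiplication by $b_n$ gives (3.2).

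Next let $E_n=a_n\langle Mx_n,x_n-s_{n-1}\rangle$, so that $E_0=0$. We have

$$x_{n+1}-s_n=(1-\zeta_n)(x_n-s_n),\qquad x_{n+1}-x_n=\zeta_n(s_n-x_n).$$

The monotonicity of $M$ therefore yields

$$E_{n+1}=a_n\langle Mx_{n+1},x_n-s_n\rangle\le a_n\langle Mx_n,x_n-s_n\rangle=E_n+a_n\langle Mx_n,s_{n-1}-s_n\rangle .$$

Sum over $0\le n<N$ and add $a_N\langle Mx_N,s_{N-1}-y\rangle$ to both sides. This is (3.3). □

**Theorem 3.1** *Let (C1)–(C4) hold, and let $\{x_n\}$ be generated by Algorithm 3.1.*

*(i) If $\sigma_n\equiv\sigma\ge3\kappa L$, then for all $N\ge1$,*

$$G(x_N)\le\sigma D^2\Big(\frac2N+\omega\Big(\frac{4D}N\Big)\Big).$$

*(ii) More generally, suppose that $\sigma_n\ge3\kappa L$ for all $n\ge n_0$. Then for all $N\ge1$,*

$$G(x_N)\le\sigma_{N-1}D^2\Big(\frac1{N+1}+\omega\Big(\frac{4D}N\Big)\Big)+\frac{(1+3a_{n_0})LD^2}{N(N+1)} .$$

*Proof* Part (i) follows from (ii) with $n_0=0$, since $L\le\sigma$. To prove (ii), fix $y\in C$ and take $z_n$ as in Lemma 3.1, with $z_{-1}=x_0$. Put $r_n=\|z_n-z_{n-1}\|\le D$.

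By (3.1), $a_{n+1}\|Mx_{n+1}-Mq_n\|\le(n+1)Lr_n$ for $0\le n<N$. Use this in (3.3), and apply (3.2) at the point $z_{n+1}$. We obtain

$$a_N\langle Mx_N,x_N-y\rangle\le S_1+S_2,$$

where

$$S_1=\sum_{n=0}^{N-1}b_n\big[\Phi_n(z_{n+1})-\Phi_n(z_n)\big],\qquad S_2=\sum_{n=0}^{N-1}(n+1)\Big[Lr_nr_{n+1}-\frac{\sigma_n}{2\kappa}r_{n+1}^2\Big].$$

For $S_2$, use $2r_nr_{n+1}\le r_n^2+r_{n+1}^2$ and $2n+3\le3(n+1)$. This gives

$$S_2\le\frac L2r_0^2+\sum_{n=0}^{N-1}(n+1)\Big(\frac{3L}2-\frac{\sigma_n}{2\kappa}\Big)r_{n+1}^2\le\frac{LD^2}2(1+3a_{n_0}). \tag{3.4}$$

For $S_1$, we sum by parts. Since $\{b_n\}$ is increasing and $\Phi_n\ge0$,

$$S_1\le b_{N-1}\Phi_{N-1}(y)+\sum_{n=1}^{N-1}b_{n-1}\big[\Phi_{n-1}(z_n)-\Phi_n(z_n)\big].$$

By (3.1),

$$\|q_n-q_{n-1}\|\le\|q_n-x_n\|+\|x_n-q_{n-1}\|\le(\zeta_n+\zeta_{n-1})D\le 4D/n.$$

Because $\mu^i\ge1$, the functions $1/\mu^i$ also have modulus $\omega$. Hence

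$$|\Phi_{n-1}(z_n)-\Phi_n(z_n)|\le\tfrac12D^2\,\omega(4D/n).$$

The sequence $n\,\omega(4D/n)$ is nondecreasing, and $b_{n-1}\le n\sigma_{N-1}$ for $n\le N$. It follows that

$$S_1\le\frac{\sigma_{N-1}D^2}2\Big[N+(N-1)N\,\omega\Big(\frac{4D}N\Big)\Big]. \tag{3.5}$$

Add (3.4) and (3.5), divide by $a_N$, and maximize over $y$. □

**Remark 3.2**

(i) For $\Lambda$-Lipschitz multipliers, Theorem 3.1(i) gives $G(x_N)\le\sigma D^2(2+4\Lambda D)/N$. The order in $N$ is optimal. Indeed, in sufficiently high dimension no deterministic first-order method has a worst-case duality gap of smaller order than $1/N$ on bilinear games over two Euclidean balls [24,25]. These games satisfy our conditions with $\mu^i\equiv1$, and $G$ dominates their duality gap.

(ii) For multipliers that are Hölder with exponent $\nu\in(0,1)$, the operator $A$ is in general not Lipschitz, and the rate is $O(N^{-\nu})$. The algorithm does not use $\omega$.

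(iii) The choice $\sigma_n=\ln(n+2)$ requires no problem constants. By Theorem 3.1(ii), it loses one factor $\ln N$ in the asymptotic rate.

### 3.2 The Frank–Wolfe algorithm

We now drop (C3) and (C4). The values of $A$ then reveal only the direction of each block of $M$, which is all that the next scheme uses.

---

**Algorithm 3.2**

**Initialization:** Choose $x_0\in C$.

**Iterative Steps:** For $n\ge0$, choose $s_n^i\in\operatorname{argmin}_{y^i\in C^i}\langle A^ix_n,y^i\rangle$ for every $i$, and set

$$x_{n+1}=(1-\zeta_n)x_n+\zeta_ns_n .$$

---

Write $m(u)=\min_{y\in C}\langle u,y\rangle$ and $\Gamma=LD^2$. We call $(x,v)$ an *$\eta$-response curve* on an interval if $v$ is piecewise continuous, $x$ is continuous and piecewise $C^1$, both take values in $C$, and

$$\dot x=v-x,\qquad\langle Mx(t),v(t)\rangle\le m(Mx(t))+\eta .$$

For exact responses the gap decays exponentially [9,10]. The following stability estimate is the key to this subsection.

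**Lemma 3.2** *Let (C1) and (C2) hold, let $\theta\in(0,1)$, and let $(x,v)$ be a $\theta\Gamma$-response curve on $[0,1]$. Then*

$$G(x(1))\le\mathrm e^{-1}G(x(0))+\frac{32\,\Gamma}{\ln(1/\theta)} .$$

*Proof* Put $\eta=\theta\Gamma$, $u(t)=Mx(t)$, $g(t)=\mathrm e^tG(x(t))$, and

$$B(t,t')=\langle u(t),v(t')\rangle-m(u(t))\ge0 .$$

Since $\|\dot x\|\le D$, the function $u$ is $LD$-Lipschitz. Together with $B(t',t')\le\eta$, this gives

$$B(t,t')\le\eta+\Gamma|t-t'| . \tag{3.6}$$

*Step 1: an inequality at each scale.* Let $0\le t-h<t\le1$. Then

$$x(t)=\mathrm e^{-h}x(t-h)+(1-\mathrm e^{-h})\bar v,\qquad\bar v=\frac1{1-\mathrm e^{-h}}\int_0^h\mathrm e^{-r}v(t-r)\,dr\in C .$$

The difference $x(t)-x(t-h)$ is a positive multiple of $\bar v-x(t-h)$. By monotonicity,

$$\langle u(t),x(t)-\bar v\rangle=\mathrm e^{-h}\langle u(t),x(t-h)-\bar v\rangle\le\mathrm e^{-h}\langle u(t-h),x(t-h)-\bar v\rangle\le\mathrm e^{-h}G(x(t-h)).$$

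Add $\langle u(t),\bar v\rangle-m(u(t))$ to both sides and multiply by $\mathrm e^t$. This yields

$$g(t)-g(t-h)\le\frac{\mathrm e^t}{1-\mathrm e^{-h}}\int_0^h\mathrm e^{-r}B(t,t-r)\,dr . \tag{3.7}$$

In particular, by (3.6),

$$g(t)-g(t-h)\le\mathrm e\,(\eta+\Gamma h). \tag{3.8}$$

*Step 2: choice of a scale.* Extend $u$ and $v$ to even $2$-periodic functions, and extend $B$ by the same formula. Then $u$ is still $LD$-Lipschitz, $B\ge0$, and $B(t,t)\le\eta$. We have the identity

$$B(t,t')+B(t',t)=B(t,t)+B(t',t')-\langle u(t)-u(t'),v(t)-v(t')\rangle .$$

With $p$ as in Lemma 2.2, it implies

$$\bar B(r):=\int_{-1}^1B(t,t-r)\,dt\le4\eta+|p(r)| .$$

Fubini's theorem and Lemma 2.2 now give

$$\int_\theta^{\sqrt\theta}\Big(\frac1{h^2}\int_0^h\bar B(r)\,dr\Big)\frac{dh}h\le\frac{4\eta}\theta+\int_0^\infty\frac{|p(r)|}{2r^2}\,dr\le(4+\pi)\Gamma .$$

The measure $dh/h$ assigns mass $\frac12\ln(1/\theta)$ to $[\theta,\sqrt\theta]$. Hence some $h$ in this interval satisfies

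$$\frac1{h^2}\int_0^h\bar B(r)\,dr\le\frac{2(4+\pi)\Gamma}{\ln(1/\theta)} . \tag{3.9}$$

*Step 3: conclusion.* For this $h$, integrate (3.7) over $t\in[h,1]$ and divide by $h$. Using $B\ge0$, $1-\mathrm e^{-h}\ge h/2$ and (3.9), we find

$$\frac1h\int_{1-h}^1g-\frac1h\int_0^hg\le\frac{4\mathrm e(4+\pi)\Gamma}{\ln(1/\theta)} .$$

By (3.8), the first average is at least $g(1)-\mathrm e(\eta+\Gamma h)$, and the second is at most $g(0)+\mathrm e(\eta+\Gamma h)$. Since $\eta+\Gamma h\le2\sqrt\theta\,\Gamma$,

$$G(x(1))\le\mathrm e^{-1}G(x(0))+4\sqrt\theta\,\Gamma+\frac{4(4+\pi)\Gamma}{\ln(1/\theta)} .$$

Finally, $\sqrt\theta\ln(1/\theta)\le2/\mathrm e$ and $8/\mathrm e+4(4+\pi)<32$. □

**Theorem 3.2** *Let (C1) and (C2) hold.*

*(i) For arbitrary positive multipliers and any choice of the minimizers, Algorithm 3.2 satisfies*

$$G(x_N)\le\frac{410\,LD^2}{\ln N},\qquad\forall N\ge2 .$$

*(ii) If (C3) also holds, then Algorithm 3.1 with any constant $\sigma_n\equiv\sigma>0$ satisfies the same bound for all $N\ge2(2+\sigma/L)^4$. No continuity of the multipliers is required.*

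*Proof* In case (i), put $q_n=x_n$ and $\Theta=1$. In case (ii), put $\Theta=1+\sigma/(2L)$. In both cases,

$$q_n\in(1-\zeta_n)x_n+\zeta_nC,\qquad\langle Mq_n,s_n\rangle-m(Mq_n)\le(\Theta-1)\zeta_n\Gamma . \tag{3.10}$$

In case (i) this holds because positive multipliers do not change the blockwise minimizers. In case (ii) it follows from (3.1) and (3.2), since $b_n/a_{n+1}=\sigma\zeta_n$.

For $n\ge1$, let $t_n=\ln a_n$, so that $t_1=0$. On $[t_n,t_{n+1})$, define

$$v(t)=s_n,\qquad x(t)=s_n+\mathrm e^{t_n-t}(x_n-s_n).$$

Since $a_n/a_{n+1}=1-\zeta_n$, the curve $x$ is continuous, $x(t_n)=x_n$, and $\dot x=v-x$.

On this interval, both $x(t)$ and $q_n$ lie in $(1-\zeta_n)x_n+\zeta_nC$, so $\|x(t)-q_n\|\le\zeta_nD$. Also $\zeta_n^2\le2/a_{n+1}\le2\mathrm e^{-t}$. Therefore (3.10) gives

$$\langle Mx(t),v(t)\rangle-m(Mx(t))\le\Theta\zeta_n\Gamma\le2\Theta\,\mathrm e^{-t/2}\,\Gamma . \tag{3.11}$$

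We also need a crude bound. By (3.10), $\langle Mx,s_k-y\rangle\le\Theta\Gamma$ for all $x,y\in C$ and $k\ge0$. Since $\zeta_0=1$, each $x(t)$ is a convex combination of the points $s_k$. Hence

$$G(x(t))\le\Theta\Gamma,\qquad\forall t\ge0 . \tag{3.12}$$

Suppose that $a_N\ge(2\Theta)^8$, and put $T=t_N$, so that $2\Theta\le\mathrm e^{T/8}$. By (3.11), $(x,v)$ is an $\mathrm e^{-T/8}\Gamma$-response curve on $[T/2,T]$. Apply Lemma 3.2 on the last $k=\lfloor T/2\rfloor$ unit intervals of $[0,T]$, and use (3.12) at time $T-k$. This gives

$$G(x_N)\le\mathrm e^{-k}\Theta\Gamma+\frac{256\,\Gamma}{(1-\mathrm e^{-1})T}\le\frac{\mathrm e}2\,\mathrm e^{-3T/8}\,\Gamma+\frac{406\,\Gamma}T\le\frac{410\,\Gamma}T .$$

As $T\ge\ln N$, the asserted bound follows.

In case (ii), the hypothesis on $N$ implies $a_N\ge(2\Theta)^8$. In case (i), the remaining indices are $N\le22$, and they are covered by (3.12). □

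**Corollary 3.1** *In the setting of Theorem 3.2(i) or (ii), every weak cluster point of $\{x_n\}$ solves (VIP). If $C$ is compact, then $\operatorname{dist}(x_n,\mathrm{VI}(C,A))\to0$. If $M$ is strongly monotone with constant $c>0$, then $x_n$ converges strongly to the unique solution $x^*$, and $c\|x_n-x^*\|^2\le G(x_n)$.*

*Proof* For $y\in C$, monotonicity gives $\langle My,x_n-y\rangle\le G(x_n)\to0$. The first assertion follows from Lemma 2.1, and the second follows from the first. For the third, note that

$$c\|x_n-x^*\|^2\le\langle Mx_n-Mx^*,x_n-x^*\rangle\le G(x_n). \qquad\square$$

### 3.3 Sharpness of the logarithmic rate

The logarithm in Theorem 3.2(i) is necessary, even with one block, a linear operator and no ties.

**Theorem 3.3** *For every $N\ge2$ there are a polytope $C$ in a Euclidean space with $D^2\le6$, a monotone linear operator $M$ with $\|M\|\le12$, and a point $x_0\in C$ with the following property. In Algorithm 3.2 with $A=M$, the minimizers $s_0,\dots,s_N$ are unique, and*

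$$G(x_N)\ge\frac1{17\lceil\log_2N\rceil}-\frac5N .$$

*Proof* *Step 1: a response curve whose gap does not decay.* Let $K=\lceil\log_2N\rceil$ and $\xi_j=16\cdot2^j$ for $0\le j<K$. In $\mathbb C^K$, viewed as a real Euclidean space, put

$$v(t)=\frac1{\sqrt K}\big(\mathrm e^{\mathrm i\xi_jt}\big)_j,\qquad z(t)=\frac1{\sqrt K}\Big(\frac{\mathrm e^{\mathrm i\xi_jt}}{1+\mathrm i\xi_j}\Big)_j,\qquad u(t)=-\mathrm iz(t).$$

Then $\dot z=v-z$, $\|\dot u\|\le1$, $\|u\|\le1$ and $\langle u,z\rangle=0$. Let $Z$ be the closed convex hull of $v(\mathbb R)$. It lies in the unit ball and contains $z(t)=\int_0^\infty\mathrm e^{-r}v(t-r)\,dr$. A direct computation gives

$$\langle u(t),v(t)\rangle=-\frac1K\sum_j\frac{\xi_j}{1+\xi_j^2}\le-\frac1{17K} \tag{3.13}$$

and

$$F(r):=\langle u(t),v(t+r)-v(t)\rangle=\frac1K\sum_j\frac{\xi_j(1-\cos\xi_jr)-\sin\xi_jr}{1+\xi_j^2}.$$

We claim that $F\ge-1/N$. By periodicity we may assume $|r|\le\pi/16$. The sine terms in the sum have total absolute value at most $|r|\sum_j\xi_j^{-1}\le|r|/8$.

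If $\xi_{K-1}|r|\ge\pi/2$, then some $j$ has $\xi_j|r|\in[\pi/2,\pi]$. Its cosine term is at least $1/(2\xi_j)\ge|r|/(2\pi)$, so $F(r)\ge0$. Otherwise $|r|\le2^{-K}\le1/N$, and $F(r)\ge-1/N$. This proves the claim, and hence

$$\langle u(t),v(t)-y\rangle\le1/N,\qquad\forall y\in Z . \tag{3.14}$$

*Step 2: sampling.* With $t_n=\ln a_n$, let $p_{-1}=p_0=z(0)$ and

$$p_n=\zeta_n^{-1}\int_{t_n}^{t_{n+1}}\mathrm e^{t-t_{n+1}}v(t)\,dt\in Z,\qquad n\ge1 .$$

Then $z(t_{n+1})=(1-\zeta_n)z(t_n)+\zeta_np_n$. Since $t_{n+1}-t_n\le2/n$ and $\operatorname{diam}Z\le2$, inequality (3.14) yields

$$\langle u(t_n),p_n-y\rangle\le\frac1N+\frac4n\le\frac5n,\qquad y\in Z,\quad1\le n\le N. \tag{3.15}$$

*Step 3: making the responses exact.* Let $\mathbf e_{-1},\dots,\mathbf e_N$ be an orthonormal basis of $\mathbb R^{N+2}$. Define $S\mathbf e_k=\mathbf e_{k+1}$ for $k<N$, and $S\mathbf e_N=0$. On $\mathbb C^K\times\mathbb R^{N+2}$, put

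$$M(z,w)=\big(-\mathrm iz,\;6(w-Sw)\big),\qquad V_k=(p_k,\mathbf e_k),\qquad C=\operatorname{conv}\{V_{-1},\dots,V_N\},$$

and take $x_0=V_{-1}$. Since $\|S\|\le1$, the operator $M$ is monotone and $\|M\|\le12$. Also $D^2\le6$.

We show by induction that $s_n=V_n$ for $0\le n\le N$. For $n=0$, we have $\langle Mx_0,V_k-V_0\rangle\ge6-2>0$ whenever $k\ne0$. For $n\ge1$, the induction hypothesis gives $x_n=(z(t_n),w_n)$ with

$$w_n=\frac1{a_n}\sum_{k=0}^{n-1}(k+1)\mathbf e_k,\qquad w_n-Sw_n=\frac1{a_n}\sum_{k=0}^{n-1}\mathbf e_k-\frac2{n+1}\mathbf e_n .$$

By (3.15), for every $k\ne n$,

$$\langle Mx_n,V_k-V_n\rangle\ge\frac{12}{n+1}-\frac5n>0 .$$

This completes the induction.

Finally, the second component contributes a nonnegative amount to $\langle Mx_N,x_N-V_N\rangle$. Using (3.15) with $y=v(t_N)$ and then (3.13), we obtain

$$G(x_N)\ge\langle u(t_N),z(t_N)-p_N\rangle\ge-\langle u(t_N),v(t_N)\rangle-\frac5N\ge\frac1{17K}-\frac5N . \qquad\square$$

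**Remark 3.3** With a constant $\sigma\ge3\kappa L$, Algorithm 3.1 has the rates of both Theorem 3.1(i) and Theorem 3.2(ii). It converges under (C1)–(C3) alone, and it benefits automatically from any modulus of continuity of the multipliers. For Hölder multipliers it reaches gap $\varepsilon$ in polynomially many steps in $1/\varepsilon$. By Theorem 3.3, the worst-case guarantee of Algorithm 3.2 is exponential in $1/\varepsilon$ even when $\mu^i\equiv1$.

## 4 Examples and applications

### 4.1 A theoretical example

**Example 4.1** Let $C=[-5,5]^2$, and write $x=(r\cos\vartheta,r\sin\vartheta)$. Choose a smooth function $k$ with compact support in $(0,\infty)$ such that $|k|\le\frac12$, $k=\frac12$ on $[\frac12,2]$, and $k=-\frac12$ on $[3,5]$. Put

$$Mx=\tfrac12(r\sin\vartheta,-r\cos\vartheta),\qquad\mu^1=2\big(1-k(r)\sin2\vartheta\big),\qquad\mu^2=2\big(1+k(r)\sin2\vartheta\big).$$

Conditions (C1)–(C4) hold with $\kappa=3$ and Lipschitz multipliers, and $A$ is Lipschitz on $\mathbb R^2$. Here $G(x)=\frac52\|x\|_1$. So $0$ is the only solution, and Theorem 3.1(i) gives $\|x_n\|=O(1/n)$.

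On the other hand, $\langle Ax,x\rangle=-k(r)r^2\sin^22\vartheta$ takes negative values. A Minty solution of a continuous operator solves (VIP), so none exists here. In particular, $A$ is not pseudo-monotone.

Define $U_\pm=\ln r\pm\frac1{16}\sin4\vartheta$ and $\Omega=\{U_+\ge0,\ U_-\le\ln4\}$. This is a compact annulus in the interior of $C$, and $0\notin\Omega$.

**Proposition 4.1** *Apply any of the four algorithms (TQ) to Example 4.1, with $\beta,\tau,\phi,f$ fixed and $\rho_n\in[\rho,1]$ for some fixed $\rho>0$. There is $\gamma_0>0$ such that, if $\gamma\le\gamma_0$, $\epsilon_n+\alpha_n\le\gamma^2$ for all $n$, and $x_1\in\Omega$, then $x_n\in\Omega$ for all $n\ge1$.*

*Proof* Along $\dot x=-Ax$ we have

$$\dot r/r=k\sin^22\vartheta,\qquad\dot\vartheta=1+\tfrac k2\sin4\vartheta .$$

Where $k$ is constant, it follows that

$$\frac d{dt}\Big(\ln r+\frac k8\sin4\vartheta\Big)=\frac k2+\frac{k^2}8\sin8\vartheta .$$

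Thus $\dot U_+\ge7/32$ near the inner boundary of $\Omega$, and $\dot U_-\le-7/32$ near the outer boundary. By Taylor's formula and compactness, there is $h_0>0$ such that

$$x\in\Omega,\quad0\le h\le h_0,\quad\|w\|\le h_0\quad\Longrightarrow\quad x-h(Ax+w)\in\Omega . \tag{4.1}$$

Let $x_n\in\Omega$, and let $\gamma$ be small. Since $A$ is Lipschitz, the first trial step is accepted, so $\lambda_n=\gamma$. The projection onto $C$ is inactive, so $H_n=\mathbb R^2$ and $d_n=\beta\gamma As_n$. As $\|A\|$ is bounded away from zero near $\Omega$, we have $\chi_n=1-\beta\phi+O(\gamma)$.

In all four cases, therefore,

$$x_{n+1}=x_n-h_n\big(Ax_n+O(\gamma)\big),$$

where $h_n$ lies between two fixed positive multiples of $\gamma$, and the error bound is uniform on $\Omega$. Now (4.1) applies. □

### 4.2 Application to games and control problems

Consider a game in which player $i$ chooses $x^i\in C^i$, with (C1) in force. Suppose that the cost $f_i$ is convex and differentiable in $x^i$, and that $M=(\nabla_if_i)_i$ is monotone and Lipschitz. Suppose that the player actually responds to

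$$\tilde f_i(x)=h_i\big(f_i(x),x^{-i}\big),\qquad\partial_1h_i>0,$$

where $h_i$ is an unknown transformation, differentiable in its first argument, that may depend on the opponents' actions. The two games have the same Nash equilibria. The observed gradients have the form (1.1) with $\mu^i=\partial_1h_i$. By convexity,

$$\sum_i\Big[f_i(x)-\min_{y^i\in C^i}f_i(y^i,x^{-i})\Big]\le G(x).$$

Both algorithms are uncoupled: each player uses only their own gradient and strategy set, together with common step parameters. If the resulting multipliers satisfy (C3) and (C4), then Theorem 3.1 bounds the total incentive to deviate. If nothing is known about the $h_i$, then Theorem 3.2(i) still bounds it by $410LD^2/\ln N$.

Control problems such as those in [1, Section 4.2] have $\mathcal H=L^2([0,T])$ and $C=\{x:|x(t)|\le1\text{ a.e.}\}$. Here each time $t$ plays the role of a block. Suppose that $(Ax)(t)=\mu(x)(t)\,(Mx)(t)$ with measurable $\mu(x)(\cdot)$, and that the relevant conditions on $\mu$ hold almost everywhere. The proofs of Theorems 3.1 and 3.2 then apply with $D^2=4T$, after sums over $i$ are replaced by integrals over $t$.

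## 5 Conclusions

On a bounded product set, a monotone Lipschitz variational inequality remains solvable at a dimension-free rate when each block of its operator is multiplied by an unknown positive function. An inertial projection method keeps the optimal order $1/n$ for bounded Lipschitz multipliers that stay away from zero, and has order $1/n+\omega(1/n)$ for a general modulus. For arbitrary positive multipliers, the Frank–Wolfe method has exact worst-case order $1/\log n$.

These results have limits. The underlying operator $M$ must be monotone and Lipschitz, so our class does not contain every pseudo-monotone problem treated in [1]. We prove convergence of the gap, and obtain strong convergence of the iterates only under additional hypotheses such as those of Corollary 3.1. Theorem 3.3 concerns one algorithm. We do not know whether another method can improve the order $n^{-\nu}$ for Hölder multipliers, or attain a dimension-free polynomial rate for arbitrary ones.
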